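\documentclass[aps,pre,amsmath,amssymb,nofootinbib,notitlepage]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\s{\sigma}
\def\t{\tau}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\dd{{\rm d}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cKS{c_{\rm KS}}
\def\Palg{P^{\rm alg}}
\def\Pinf{P^{\rm inf}}

\begin{document}

\title{Generic sparse block models have finitely many phase transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The phase diagrams of sparse inference problems are drawn as if the order parameter were a number, although it is a probability distribution that solves a functional cavity equation. We justify this picture for the stochastic block model with $q$ communities, positive affinities and equal average degrees, the average degree being the signal-to-noise ratio. Under an explicit condition met by almost every such model, three quantities are real-analytic outside a finite set of degrees: the accuracy of Belief Propagation with a vanishing fraction of revealed labels, the accuracy of tree reconstruction, and any subsequential limit of the mutual information. The phase diagram is then a finite sequence of undetectable, hard, easy and hybrid-hard intervals, hardness being understood with respect to Belief Propagation. Near each non-trivial solution met on the way, the functional equation reduces exactly to one analytic scalar equation. If one only assumes that the eigenvalues of the model are non-resonant, transitions can accumulate at no more than $q-1$ points. The number of phases has no bound independent of $q$. The main step is to show that the non-trivial solutions of a generic model have a density, apart from one atom.
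\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The quality of statistical inference on a large random graph can change abruptly with the amount of data. The standard example is the sparse stochastic block model (SBM), in which hidden labels govern the probabilities of the edges. Using the cavity method, Decelle et al.~\cite{DKMZ} found in it an undetectable, a hard and an easy phase. Ricci-Tersenghi, Semerjian and Zdeborov\'a~\cite{RSZ} drew attention to a fourth, hybrid-hard phase, where Belief Propagation (BP) does better than chance without being optimal. They proposed to classify phase diagrams by a bifurcation analysis.

That classification is drawn for a scalar equation $a=\varphi(a,c)$, where $a$ is an accuracy and $c$ a signal-to-noise ratio. In a sparse model the unknown is a probability distribution. The assertion that it behaves like a scalar is supported in~\cite{RSZ} by numerical solutions and by expansions around the trivial solution. This leaves open a question that comes before any classification: does a sparse model have a phase diagram of this kind at all? Monotonicity in $c$ shows only that the jumps of the accuracy are countable. It excludes neither a dense set of jumps, nor a devil's staircase, nor infinitely many alternations between easy and hybrid-hard phases.

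Rigorous work has mostly followed three directions. The first locates the onset of reconstruction relative to the Kesten-Stigum (KS) threshold~\cite{KS,Sly,MSS,OpenAI}, see also~\cite{GuPandey,Gu} for hypergraphs. The second proves that the non-trivial solution is unique. This holds for two symmetric communities~\cite{YuP} and, in a suitable sense, at large signal-to-noise ratio~\cite{MNS16,ChinSly,GuP}. The third expresses the mutual information through the cavity equation, by a variational formula in disassortative models~\cite{CKPZ} or as a critical value for two communities~\cite{DM}. These results do not control the dependence on $c$ where several solutions coexist. The same difficulty is familiar in coding theory. There the smoothness of the curve of fixed points underlies the Maxwell construction~\cite{MMRU}, and it has been established in restricted ranges of parameters~\cite{RU,KRU}.

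This paper answers the question for the SBM with positive affinities and equal average degrees, $c$ being the average degree. For almost every such model there are finitely many phase transitions, and the solutions describing BP, tree reconstruction and optimal inference are analytic between them. No assumption is made on the degree, on the number of communities or on assortativity. We also construct models with arbitrarily many hybrid-hard phases.

The obstacle is that the cavity map has no evident smoothing property. On the space of measures it is analytic, but at the trivial solution its derivative is $c$ times an isometry. We show that a non-trivial solution supplies its own smoothing. It has a density, except for an atom of mass $p$ due to finite trees. The derivative is therefore a compact operator plus one of norm at most $cp$. Moreover $cp<1$, because a supercritical branching process conditioned to die out is subcritical. A Perron-Frobenius argument then leaves at most one critical direction.

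Several ideas are borrowed. Continuation through a simple positive eigenvector is classical for elliptic equations~\cite{CR,Amann}. Fourier decay is a standard route to absolute continuity for recursions on trees, see~\cite{Damek} for linear ones and~\cite{GWac} for Green functions. Obtaining decay from a non-linear map is a theme of fractal geometry~\cite{BKS}. Our large degree estimate is a version of the degradation method~\cite{ACGP,GuP}, and our passage from graphs to the cavity equation follows~\cite{Montanari,CKPZ,DM}. The coefficient that governs the KS point is the one computed in~\cite{RSZ}, and earlier in~\cite{Sly} for symmetric models.

Section~\ref{sec_main} defines the model and states the results. Section~\ref{sec_structure} describes the solutions of the cavity equation, and Sec.~\ref{sec_stability} carries out the scalar reduction. Section~\ref{sec_ends} treats large degrees and the vicinity of the trivial solution. The consequences for phase diagrams are drawn in Sec.~\ref{sec_diagrams}, and Sec.~\ref{sec_conclusion} lists what remains open. The Fourier estimate and the link with finite graphs are proved in two Appendices.

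\section{Cavity equations and main results}
\label{sec_main}

\subsection{Definition of the model}

A model consists of a positive probability vector $\pi$ on $q\ge2$ labels and a stochastic matrix $M$, reversible for $\pi$, with \emph{strictly positive entries}. Put $\psi(\s,\t)=M_{\s\t}/\pi_\t$. Each of $n$ vertices receives an independent label $\s_i$ of law $\pi$. The pair $\{i,j\}$ is then an edge with probability $c\,\psi(\s_i,\s_j)/n$. This is the general SBM with positive affinities in which every community has average degree $c$. We fix $(\pi,M)$ and vary $c$.

For $u\in\R^q$ write $\la u\ra=\sum_\s\pi_\s u_\s$ and $|u|^2=\la u^2\ra$. Products, ratios, exponentials and logarithms of vectors are taken componentwise. The non-trivial eigenvalues of $M$ are ordered as $1>|\theta_2|\ge\dots\ge|\theta_q|$, with orthonormal eigenvectors $r_2,\dots,r_q$. We set $\cKS=\theta_2^{-2}$.

A \emph{lumping} is a partition of the labels such that $M$ preserves the vectors that are constant on blocks. It defines a smaller model, whose eigenvalues are among those of $M$. We call the model \emph{non-resonant} if
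\begin{equation}
\theta_i\theta_j\neq\theta_l\qquad\text{for all } i,j,l\ge2 .
\end{equation}
In particular $M$ is then invertible. We call it \emph{generic} if it is non-resonant and, in addition:
\begin{itemize}
\item its only lumpings are the one-block partition and the partition into singletons;
\item $|\theta_2|>|\theta_j|$ for all $j\ge3$;
\item $\la r_2^3\ra^2\neq2$.
\end{itemize}
The last condition says that the second order coefficient of~\cite{RSZ} does not vanish.

For $q=2$, generic means $\theta_2\ne0$ and $\pi_1\pi_2\neq1/6$. For $q\ge3$ and any $\pi$, almost every $M$ is generic. Indeed any other lumping forces a non-constant eigenvector with two equal entries, and the odd function $\la r^3\ra$ cannot have square identically $2$ on a connected sphere.

\subsection{Cavity equations}

We encode a belief $\eta$ by the vector $x=\eta/\pi$ in the simplex $\Delta=\{x\ge0:\la x\ra=1\}$. A \emph{law} is a probability measure $P$ on $\Delta$ with barycenter $1=(1,\dots,1)$. The trivial law $\delta$ is the unit mass at $1$. Perfect information is the law $P_\infty$ that gives mass $\pi_\s$ to the $\s$-th vertex $z_\s$ of $\Delta$. As in~\cite{RSZ}, the accuracy is
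\[
a(P)=\int\sum_\s\pi_\s^2(x_\s-1)^2\,P(\dd x).
\]

Functions on $\Delta$ are always extended to $\R_+^q$ by homogeneity of degree one. The product
\[
(\mu\star\nu)(f)=\iint f(xy)\,\mu(\dd x)\,\nu(\dd y)
\]
is commutative, associative and bounded on signed measures with the total variation norm. Its unit is $\delta$. Write $M_*P$ for the image of $P$ under $x\mapsto Mx$. The cavity equation for Poisson degrees reads
\begin{equation}
P=\Phi_c(P),\qquad \Phi_c(P)=\exp_\star\big(c(M_*P-\delta)\big)=\sum_{\ell\ge0}e^{-c}\frac{c^\ell}{\ell!}(M_*P)^{\star\ell}.
\label{eq_cavity}
\end{equation}
A \emph{solution} is a law that satisfies it. The map $(c,P)\mapsto\Phi_c(P)$ is analytic in total variation, and weakly continuous on probability measures.

Let $\cK$ be the cone of signed measures that are non-negative on all continuous convex functions. We write $P\preceq P'$ if $P'-P\in\cK$, which means that $P'$ is more informative. Every law lies between $\delta$ and $P_\infty$, and monotone families of laws converge weakly. The cone is preserved by $M_*$ and by products with laws. We have
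\begin{gather}
\Phi_c(P')-\Phi_c(P)=c\,M_*(P'-P)\star R,\qquad R=\int_0^1\Phi_c\big((1-s)P+sP'\big)\dd s,
\label{eq_diff}\\
\partial_c\Phi_c(P)=M_*(P-\delta)\star\Phi_c(P).
\label{eq_dc}
\end{gather}
Hence $\Phi_c(P)$ is non-decreasing in $P$ and in $c$.

A \emph{branch} is a non-decreasing family $(P_c)_{c>0}$ of solutions. Its one-sided limits $P_{c\pm}$ are solutions too. A \emph{transition} is a value of $c$ at which $c\mapsto P_c$ is not real-analytic in total variation. Between transitions the average of every bounded measurable function is analytic in $c$. This includes the accuracy and the probability of guessing a label correctly.

A law \emph{separates} $\s$ and $\t$ if $x_\s\ne x_\t$ with positive probability. Since $|x_\s-x_\t|$ is convex, the classes of unseparated labels can only split along a branch. We call $c_0$ a \emph{splitting point} if two labels are separated by $P_c$ for all $c>c_0$, but not by $P_{c_0+}$. A branch has at most $q-1$ splitting points. A continuous transition at $\cKS$ is an example.

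\subsection{Interpretation of the cavity equations}

Three branches describe the inference problem. The first is the decreasing limit $\Pinf_c=\lim_k\Phi_c^k(P_\infty)$. It is the largest solution, and it describes reconstruction on the Poisson tree from the labels at large depth.

For the second, reveal each label independently with probability $\ve$, as in~\cite{KMS}. This replaces $\Phi_c$ by $\Phi_{c,\ve}=(1-\ve)\Phi_c+\ve P_\infty$. The BP iterates $\Phi^k_{c,\ve}(\delta)$ increase to the smallest law $P^\ve_c$ fixed by this map, and we set $\Palg_c=\lim_{\ve\downarrow0}P_c^\ve$. (In~\cite{RSZ} labels are revealed only on the boundary of the tree. We use this variant because its limits exist by monotonicity.)

The third describes optimal inference on the graph. Let $I_n(c)$ be the mutual information per vertex between the labels and the graph. Its convergence is not needed here, and $I$ denotes any pointwise limit along a subsequence. With $\Lambda(t)=t\ln t$, define
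\[
\cE(P)=\iint\Lambda\big(\la x\,My\ra\big)P(\dd x)P(\dd y).
\]

\begin{proposition}
\label{prop_graph}
Such limits $I$ exist. For each of them there is a branch $P^*$ with $\Palg_c\preceq P_c^*\preceq\Pinf_c$ and
\begin{equation}
I(c)=\frac12\int_0^c\big[\cE(P_\infty)-\cE(P^*_t)\big]\dd t .
\label{eq_area}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app_graph}. There $P_c^*$ arises as a limit of the empirical distribution of the posterior marginals, when $o(n)$ labels are revealed to break symmetries. In the terminology of~\cite{RSZ}, a value of $c$ is
\begin{itemize}
\item \emph{undetectable} if $\delta=\Palg_c=P^*_c$, and \emph{hard} if $\delta=\Palg_c\ne P_c^*$;
\item \emph{easy} if $\delta\ne\Palg_c=P_c^*$, and \emph{hybrid-hard} if $\delta\neq\Palg_c\ne P^*_c$.
\end{itemize}
These words refer to the performance of BP. We make no claim about other algorithms.

\subsection{Main results}

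\begin{theorem}[Scalar reduction]
\label{th_scalar}
Let $(P_c)$ be a branch of a non-resonant model. Fix $c_0>0$, and consider either its left side, or its right side if $c_0$ is not a splitting point. Let $P_0$ be the limit of the branch on that side.
\begin{enumerate}
\item[(i)] For some integer $m\ge1$, $P_c$ is given near $c_0$ on that side by a power series in $|c-c_0|^{1/m}$ that converges in total variation.
\item[(ii)] Suppose $P_0\neq\delta$. Its classes of unseparated labels form a lumping. In the lumped model, all solutions $(c,P)$ weakly close to $(c_0,P_0)$ lie on one analytic curve $a\mapsto(C(a),P(a))$, where $P(a)$ is a signed measure of accuracy $a$. One can take for $m$ the order of vanishing of $C-c_0$ at $a(P_0)$. The linearization of the lumped cavity map at $P_0$ has spectral radius $\lambda\le1$, and $\lambda<1$ exactly when this order is $1$.
\end{enumerate}
Moreover the transitions of the branch form a bounded set, which can accumulate only at splitting points.
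\end{theorem}

Thus the functional equation is locally the scalar equation $c=C(a)$.

\begin{theorem}[Finiteness of the phase diagram]
\label{th_finite}
Let the model be generic.
\begin{enumerate}
\item[(i)] Every branch has finitely many transitions. In particular $a(\Palg_c)$, $a(\Pinf_c)$, $a(P_c^*)$ and $I(c)$ are real-analytic outside a finite set.
\item[(ii)] Finitely many points cut $(0,\infty)$ into open intervals of constant phase. The first interval is undetectable. It is followed by at most one hard interval, which ends at $\cKS$. Above $\cKS$ the intervals are easy or hybrid-hard, and the last one is easy.
\item[(iii)] If $\Palg$ jumps at $c_0>\cKS$, then $a(\Palg_{c_0-})-a(\Palg_c)\sim b\,(c_0-c)^{1/m}$ as $c\uparrow c_0$, for some $b>0$ and some integer $m\ge2$. If $\Pinf$ jumps at any $c_0$, it has a singularity of the same form on the right of $c_0$.
\end{enumerate}
For $\Palg$ and $\Pinf$, statements (i) and (iii) also hold in the symmetric model $M_{\s\t}=\theta\,\mathbb{I}(\s=\t)+(1-\theta)/q$, for $q\ne4$ and $0\neq\theta\in(-\frac1{q-1},1)$.
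\end{theorem}

\begin{theorem}[No uniform bound]
\label{th_many}
For every $K$ there is a generic model, with $q$ depending on $K$, that has at least $K$ hybrid-hard intervals separated by easy ones.
\end{theorem}

\section{Structure of the solutions}
\label{sec_structure}

\subsection{Properties of the support}

From now on $M$ is invertible. By (\ref{eq_cavity}) a solution is carried by the interior of $\Delta$. We identify this interior with $V=\R^q/\R1$ through $h=\ln x$. The map $x\mapsto Mx$ becomes
\[
F(h)=\ln(Me^h),\qquad DF(h)w=\frac{M(we^h)}{Me^h}.
\]
It is a diffeomorphism of $V$ onto a bounded set, and its iterates tend to $0$.

Let $S\subset V$ be the support of a solution $P$. By (\ref{eq_cavity}), $S$ is the closure of the set of finite sums of elements of $F(S)$, the empty sum included. So $S$ is a semigroup, $0\in S$ and $F(S)\subset S$. We call $P$ \emph{full} if it is non-trivial and $S$ spans $V$.

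\begin{lemma}
\label{lem_support}
(a) In a non-resonant model, the classes of labels not separated by a non-trivial solution $P$ form a lumping, and $P$ is a full solution of the lumped model.

(b) If $P$ is full, the vectors $e^y$, $y\in S$, span $\R^q$. For all $h\in V$ and $w\in V\setminus\{0\}$, the vectors $DF(h+y)w$, $y\in S$, span $V$.
\end{lemma}

\begin{proof}
Let $g$ be a function on $V$ whose restriction to each line is either zero or has finitely many zeros. If $g$ vanishes on $S$, it vanishes on the span of $S$. Indeed $g(\sum_it_iy_i)=0$ for $y_i\in S$ and $t_i\in\mathbb N$, and this extends to real $t_i$ one variable at a time. The remark applies to ratios of real exponential sums with positive denominators. By Rolle's theorem it also applies to linear forms composed with $F$.

(a) Let $H\subset\R^q$ be the preimage of the span of $S$. By the remark, $F(H)\subset H$. For $u\in H$,
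\[
F(tu)=tMu+\tfrac12t^2\big(M(u^2)-(Mu)^2\big)+O(t^3).
\]
Hence $MH\subset H$, and $M(uv)-(Mu)(Mv)\in H$ for $u,v\in H$. As $M$ is self-adjoint, $H$ is spanned by eigenvectors and $H^\perp$ is invariant. Take $u,v\in H$ with eigenvalues $\theta_i,\theta_j$, where $i,j\ge2$. The projection of $uv$ on $H^\perp$ is annihilated by $M-\theta_i\theta_j$, so it vanishes by non-resonance. Thus $H$ is an $M$-invariant algebra containing $1$. Such an algebra consists of the block-constant vectors of a lumping.

(b) The first claim follows from the remark. For the second, let $s\ne0$, with $\sum_\s s_\s=0$, annihilate all these vectors. By the remark, the rational function $\sum_\s s_\s(M(wx))_\s/(Mx)_\s$ of $x$ vanishes identically. Its denominators are pairwise non-proportional linear forms. When $s_\s\ne0$, the form $(M(wx))_\s$ must therefore be a multiple of $(Mx)_\s$. Since the entries of $M$ are positive, $w$ is constant, that is, zero in $V$.
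\end{proof}

In a generic model, every non-trivial solution is therefore full.

\subsection{Absolute continuity}

The mass $p_0=P(\{1\})$ of a non-trivial solution satisfies $e^{-c(1-p_0)}\le p_0<1$. Consequently $c>1$ and $p_0\ge p$, where $p$ is the root in $(0,1)$ of $p=e^{-c(1-p)}$. By convexity the slope of the right-hand side at this root is less than one:
\begin{equation}
cp<1 .
\label{eq_dual}
\end{equation}

\begin{proposition}
\label{prop_ac}
If $P$ is a full solution, then $P-p\delta$ is absolutely continuous. If solutions $(c_k,P_k)$ converge weakly to $(c,P)$, with $P$ full, then $P_k\to P$ in total variation.
\end{proposition}

The proof occupies Appendix~\ref{app_ac}. Resampling the far end of one ray of the tree moves a message by any prescribed small amount. Many such perturbations act almost additively on the root, which forces a power decay of the Fourier transform. A vertex with enough children then has a density, and every infinite ray meets such a vertex.

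\section{Stability analysis of the non-trivial fixed points}
\label{sec_stability}

\subsection{Linear analysis}

Let $X$ be the space of signed measures with $\int x\,\nu(\dd x)=0$. The map $\Phi_c$ preserves $\delta+X$. Its linearization at a solution $P$ is the operator $L\nu=c\,M_*\nu\star P$ on $X$.

Let $\cC^0$ and $\cC^2$ be the spaces $C(\Delta)$ and $C^2(\Delta)$ modulo linear functions. Then $X$ is the dual of $\cC^0$. On $\cC^2$ we use the norm
\[
\|f\|=\tfrac12\sup\big\{|D^2f(x)[u,u]|:\ x\in\Delta,\ \la u\ra=0,\ |u|=1\big\}.
\]
Put $Q_0(x)=|x-1|^2$ on $\Delta$. Since $\|f\|Q_0\pm f$ is convex,
\begin{equation}
|\nu(f)|\le\|f\|\,\nu(Q_0)\qquad(\nu\in\cK).
\label{eq_cone}
\end{equation}
It follows that a non-zero $\nu\in\cK$ is strictly positive on every function whose Hessian is positive definite on $\Delta$.

For a law $R$ define $U_Rf(x)=c\int f(y\,Mx)R(\dd y)$. Its adjoint is $\nu\mapsto c\,M_*\nu\star R$. With $w=y\,Mx$ and $\xi=Mu/Mx$,
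\begin{equation}
D^2(U_Rf)(x)[u,u]=c\int D^2f(w)[\xi w,\xi w]\,R(\dd y).
\label{eq_hess}
\end{equation}
In particular $U_R$ preserves convexity. Note that $\la w\ra$ is bounded below, and that $D^2f(w)$ annihilates $w$.

\begin{lemma}
\label{lem_fredholm}
Let $P$ be full and $|z|>cp$. Then $z-U_P$ is Fredholm of index zero on $\cC^0$ and on $\cC^2$, with the same kernel in both spaces.
\end{lemma}

\begin{proof}
Write $U_Pf=cp\,f\circ M+Tf$, where $Tf(x)=\omega_x(f)$ and $\omega_x=c\,\delta_{Mx}\star(P-p\delta)$. The first term has norm at most $cp$ on both spaces.

After weighting by any coordinate, the product with $\delta_{Mx}$ is a multiple of the translation by $\ln Mx$ in $V$. Translations are continuous in $L^1$, so Proposition~\ref{prop_ac} shows that $x\mapsto\omega_x$ is continuous in total variation. By the Arzel\`a-Ascoli theorem, $T$ is compact on $\cC^0$. As in (\ref{eq_hess}), the Hessian of $Tf$ at $x$ is $\omega_x$ applied to the function $w\mapsto D^2f(w)[\xi w,\xi w]$. These Hessians are bounded and equicontinuous for $\|f\|\le1$, so $T$ is compact on $\cC^2$ too.

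Both indices are thus zero. The kernel in $\cC^2$ is contained in the kernel in $\cC^0$. For the adjoints the inclusion is reversed, because $\cC^2$ is dense in $\cC^0$. The four dimensions must then be equal.
\end{proof}

\subsection{The leading eigenvector}

\begin{lemma}
\label{lem_pf}
Let $P$ be full, and suppose that $L$ has spectral radius $\lambda\ge1$. Then the kernel of $\lambda-U_P$ is spanned by one function $f_0$, whose Hessian is positive definite on $\Delta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem_fredholm} and (\ref{eq_dual}), $\lambda$ is also the spectral radius of $U_P$ on $\cC^2$, and it exceeds the essential spectral radius. We use the Krein-Rutman theorem in the form of~\cite{Nussbaum}: if a bounded operator preserves a closed pointed convex cone with dense span, and its spectral radius exceeds its essential spectral radius, then the spectral radius has an eigenvector in the cone. This gives a convex non-linear eigenfunction $f_0$.

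We claim that a convex eigenfunction $f$ for $\lambda$ is linear as soon as its Hessian is degenerate at one point of $\Delta$. For $h\in V$ and $x=e^h$, let $N(h)$ be the subspace of those $\xi\in V$ with $D^2f(x)[\xi x,\xi x]=0$. The integrand of (\ref{eq_hess}) is continuous and non-negative. Hence
\begin{equation}
DF(h)N(h)\subset N(F(h)+y)\qquad(h\in V,\ y\in S).
\label{eq_null}
\end{equation}
For the same reason a degeneracy at $x\in\Delta$, even on the boundary, gives $N(\ln Mx)\ne0$. Iterating (\ref{eq_null}) with $y=0$ and passing to the limit gives $\dim N(0)\ge\dim N(h)$ for all $h$. So $N(0)\ne0$.

By (\ref{eq_null}) at $h=0$, some $\xi\neq0$ belongs to $N(y)$ for all $y\in S$. Lemma~\ref{lem_support}(b) provides $y_1,\dots,y_{q-1}\in S$ such that the vectors $DF(y_j)\xi$ span $V$. They all belong to $N(\sum_jF(y_j))$, by (\ref{eq_null}). Therefore $N(0)=V$, and the Hessian of $f$ vanishes on all of $S$.

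The semigroup $S$ has positive Lebesgue measure. It contains a ball by Steinhaus's theorem, hence arbitrarily large balls. For each $\s$ it also contains a point $y^\s$ whose $\s$-th coordinate is strictly the largest. To find one, add many independent samples of the probability measure $x_\s\,(M_*P)(\dd x)$, under which the mean of $h_\s-h_\t$ is a positive relative entropy.

For a large open ball $B\subset S$, the set $\bigcup_{\s}\bigcup_{j\ge0}(B+jy^\s)$ is open, connected and contained in $S$. On it $f$ equals a linear function $l$. Convexity gives $f\ge l$ on $\Delta$. The set accumulates at every vertex of $\Delta$, so $f=l$ at the vertices, and convexity gives $f\le l$. This proves the claim.

In particular $f_0$ has a positive definite Hessian. If $g$ is another real eigenfunction, then $f_0-tg$ is convex and degenerate somewhere for a suitable real $t$. It is thus zero in $\cC^2$.
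\end{proof}

\subsection{Reduction to a scalar equation}
\label{sec_reduction}

We prove parts (i) and (ii) of Theorem~\ref{th_scalar}. Near $c_0$, on the chosen side, $P_c$ separates the same labels as $P_0$. On the right this holds by assumption. On the left it holds because $P_0$ is both a limit of the $P_c$ and above them. If $P_0=\delta$ there is nothing to prove. Otherwise Lemma~\ref{lem_support} lets us pass to the lumped model, where $P_0$ is full. Then $P_c\to P_0$ in total variation, by Proposition~\ref{prop_ac}.

Put $\phi=\partial_c\Phi_{c_0}(P_0)$. By (\ref{eq_dc}) it lies in $\cK$. It is non-zero because $P_0$, being an exponential, is invertible for $\star$. Take $c_k\to c_0$ on the chosen side and set
\[
(s_k,\nu_k)=\pm\frac{(c_k-c_0,\ P_{c_k}-P_0)}{|c_k-c_0|+\|P_{c_k}-P_0\|},
\]
with the sign that makes $s_k\ge0$ and $\nu_k\in\cK$. Then $(1-L)\nu_k=s_k\phi+o(1)$. Since $1-L$ is Fredholm, a subsequence converges in norm. Its limit satisfies
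\begin{equation}
(1-L)\nu=s\phi,\qquad s\ge0,\qquad\nu\in\cK\setminus\{0\}.
\label{eq_tangent}
\end{equation}
Here $\nu=0$ is excluded because it would force $s=1$ and $\phi=0$.

If $\lambda<1$, then $1-L$ is invertible and $s>0$. If $\lambda\ge1$, test (\ref{eq_tangent}) against $f_0$. This gives $(1-\lambda)\nu(f_0)=s\phi(f_0)$, with $\nu(f_0)>0$ and $\phi(f_0)>0$. Hence $\lambda=1$ and $s=0$. The range of $1-L$ is then the hyperplane of measures that annihilate $f_0$, and it does not contain $\phi$.

In both cases the derivative of $(c,P)\mapsto P-\Phi_c(P)$ at $(c_0,P_0)$ is onto $X$, and its kernel is spanned by $(s,\nu)$. By the analytic implicit function theorem, the nearby zeros form an analytic curve with this tangent. By Proposition~\ref{prop_ac} the curve contains all solutions that are weakly close.

The accuracy is the average of a function with positive definite Hessian, so its derivative along $\nu$ is positive. It is thus a coordinate on the curve. The function $C(a)-c_0$ is not identically zero, because the branch lies on the curve. It vanishes to a finite order $m$, and $m=1$ exactly when $s>0$. Finally $a(P_c)-a(P_0)$ has the sign of $c-c_0$. Inverting $c=C(a)$ on that side gives the power series in $|c-c_0|^{1/m}$. \qed

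\medskip
We record a consequence. Call a pair of solutions $P\preceq P'$ at the same $c$ \emph{critical} if, with $R$ as in (\ref{eq_diff}),
\begin{equation}
\nu=c\,M_*\nu\star R\qquad\text{for some }\nu\in\cK\setminus\{0\}.
\label{eq_critical}
\end{equation}
For a critical pair, $U_R$ has norm at least $1$ on $\cC^2$. Two distinct ordered solutions form a critical pair, with $\nu=P'-P$.

At a transition where $P_{c-}$ and $P_{c+}$ are full, they form a critical pair. Indeed, suppose that they coincide. If $\lambda<1$, the implicit function theorem makes the branch analytic at $c$. So $\lambda=1$, and (\ref{eq_tangent}) provides $\nu$.

\section{The two ends of a branch}
\label{sec_ends}

\subsection{Large degrees}

Define $\beta_{\s\t}(P)=\int\sqrt{x_\s x_\t}\,P(\dd x)$. It is multiplicative for $\star$ and non-increasing for $\preceq$, and it is smaller than $1$ when $P$ separates $\s$ and $\t$. We have $\beta_{\s\t}(\Phi_c(P))=\exp[-c(1-\beta_{\s\t}(M_*P))]$. Consequently, if $P^0$ is a solution at $c^0$,
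\begin{equation}
\beta_{\s\t}(\Phi_c(P))\le\beta_{\s\t}(P^0)^{c/c^0}\qquad\text{for every law }P\succeq P^0 .
\label{eq_bhat}
\end{equation}

In (\ref{eq_hess}) we may subtract from $\xi$ the constant $\la\xi w\ra/\la w\ra$. The vector $\xi w$ then has mean zero, and its entries are $\sum_\t\pi_\t(\xi_\s-\xi_\t)w_\s w_\t/\la w\ra$. Also $|\xi_\s-\xi_\t|\le C|M_\s-M_\t|\,|u|$, where $M_\s$ is a row of $M$. Therefore, on $\cC^2$,
\begin{equation}
\|U_R\|\le Cc\sum_{\s\ne\t}|M_\s-M_\t|^2\,\beta_{\s\t}(R).
\label{eq_contract}
\end{equation}
The constant depends only on $q$ and on a lower bound for the entries of $M$.

If $P^0$ is full, (\ref{eq_bhat}) and (\ref{eq_contract}) show that \emph{for large $c$ no pair of solutions above $P^0$ is critical}. Along any branch the classes of unseparated labels are eventually constant. After lumping, the branch is either trivial or full for large $c$. So its transitions are bounded. By part (i) they can accumulate only at splitting points, which completes the proof of Theorem~\ref{th_scalar}. \qed

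\subsection{The Kesten-Stigum threshold}

The next lemma is a form of the classical argument of~\cite{KS}. For a law $P$ put $A_{ij}=\int\la xr_i\ra\la xr_j\ra P(\dd x)$ for $i,j\ge2$, and $\alpha(P)=P(Q_0)={\rm Tr}\,A$.

\begin{lemma}
\label{lem_ks}
Every full solution, and also $\Palg_c$, satisfies $A_{jj}\ge1-1/(c\theta_j^2)$ for all $j\ge2$. For $c<\cKS$ we have $\Palg_c=\delta$.
\end{lemma}

\begin{proof}
Suppose that $P\succeq\Phi_c(P)$ and that $A$ is invertible. This covers full solutions and $P_c^\ve$. The law $\Phi_c(P)$ describes the posterior of a label $\s\sim\pi$, given a Poisson process of intensity $c(Mx)_\s P(\dd x)$. Let $\Sigma_j$ be the sum of $\la xr_j\ra$ over its points, and let $\Theta={\rm diag}(\theta_j)$. Then
\[
\E[r(\s)\Sigma^T]=c\Theta A,\qquad\E[\Sigma\Sigma^T]=cA+c^2A\Theta^2A .
\]
The posterior mean of $r(\s)$ has a covariance at least that of the best linear estimator. As quadratic forms this gives $A\ge c\Theta(A^{-1}+c\Theta^2)^{-1}\Theta$, that is, $A^{-1}\le1+c^{-1}\Theta^{-1}A^{-1}\Theta^{-1}$. Take diagonal entries and use $A_{jj}(A^{-1})_{jj}\ge1$. The bound passes to the limit $\ve\to0$.

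By (\ref{eq_hess}), $U_Rf\to c\,f\circ M$ in $\cC^2$ for each fixed $f$ as $R\to\delta$ weakly. With (\ref{eq_diff}) and (\ref{eq_cone}) this gives $\alpha(\Phi_c(P))\le(c\theta_2^2+o(1))\alpha(P)$ as $\alpha(P)\to0$. For $c<\cKS$ and small $\ve$, all iterates $\Phi_{c,\ve}^k(\delta)$ thus have $\alpha=O(\ve)$, uniformly in $k$.
\end{proof}

\subsection{Second order expansion around the trivial fixed point}

\begin{lemma}
\label{lem_small}
In a generic model there is no sequence of critical pairs $P_k\preceq P'_k$ of non-trivial solutions with $c_k$ bounded and $P_k'\to\delta$. The same holds in the symmetric model with $q\ne4$, if the solutions and the measures $\nu$ of (\ref{eq_critical}) are invariant under permutations of the labels.
\end{lemma}

\begin{proof}
In both cases the solutions are full, by Lemma~\ref{lem_support}. By Lemma~\ref{lem_ks} we may assume $c_k\to c_0\le\cKS$. Let $E$ be the eigenspace of $\theta_2$, $d$ its dimension and $\Pi$ the orthogonal projection on it. Thus $d=1$ in the generic case and $d=q-1$ in the symmetric one. With sums running over an orthonormal basis of $E$, set
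\[
\cD g=\frac1{2d}\sum_jD^2g(1)[r_j,r_j],\qquad v=\sum_{i,j,l}\la r_ir_jr_l\ra^2-2d .
\]
In the generic case $v=\la r_2^3\ra^2-2$, and in the symmetric case $v=(q-1)(q-4)$. So $v\ne0$. We shall prove
\begin{equation}
1-c_k\theta_2^2=\Big(\frac v{2d^2}+o(1)\Big)\big(\alpha(P_k)+\alpha(P_k')\big).
\label{eq_second}
\end{equation}
The proof applies equally to the critical pairs $(\delta,P_k)$ and $(\delta,P'_k)$. The positive numbers $\alpha(P_k)$, $\alpha(P_k')$ and their sum are then asymptotically equivalent, which is absurd.

Normalize the measure $\nu_k$ of (\ref{eq_critical}) by $\nu_k(Q_0)=1$. By (\ref{eq_cone}) the sequence is bounded in the dual of $\cC^2$. As $R_k\to\delta$, any weak limit point satisfies $\nu_\infty(g)=c_0^j\,\nu_\infty(g\circ M^j)$ for all $j$. If $c_0<\cKS$ the right-hand side tends to zero, contradicting $\nu_\infty(Q_0)=1$.

So $c_0=\cKS$, and $c_0^j\,g\circ M^j$ tends in $\cC^2$ to $\frac12D^2g(1)[\Pi x,\Pi x]$. This forces $\nu_\infty=\cD$, either because $d=1$ or because permutations act irreducibly on $E$. Hence $\nu_k\to\cD$. Likewise $(P_k-\delta)/\alpha(P_k)$ and $(P'_k-\delta)/\alpha(P'_k)$ tend to $\cD$.

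Apply (\ref{eq_diff}) to $\delta$ and $(1-s)P_k+sP'_k$, use $c_0\cD(g\circ M)=\cD g$, and integrate over $s$. Whenever $g_k\to g$ in $\cC^2$, we get
\begin{equation}
(R_k-\delta)(g_k)=\tfrac12\big(\alpha(P_k)+\alpha(P_k')\big)\big(\cD g+o(1)\big).
\label{eq_Rk}
\end{equation}
Now take $Q(x)=|\Pi x|^2/\la x\ra$ and $g_k(y)=c_k\int Q(y\,Mx)\nu_k(\dd x)$. The kernel is smooth on $\Delta\times\Delta$, so $g_k$ tends in $\cC^2$ to $g(y)=\cD_xQ(xy)$. Equation (\ref{eq_critical}) gives $R_k(g_k)=\nu_k(Q)$, while $g_k(1)=c_k\theta_2^2\,\nu_k(Q)$, and $\nu_k(Q)\to1$.

It remains to compute $\cD g$. For $u,w\in E$,
\[
Q\big((1+u)(1+w)\big)=\frac{|u+w+\Pi(uw)|^2}{1+\la uw\ra}.
\]
The part of degree two in both $u$ and $w$ is $|\Pi(uw)|^2-2\la uw\ra^2$. Thus $\cD g=v/d^2$, and (\ref{eq_Rk}) becomes (\ref{eq_second}).
\end{proof}

\section{Possible phase diagrams}
\label{sec_diagrams}

\subsection{Application 1: the generic and symmetric cases}

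We prove Theorem~\ref{th_finite}.

(i) In a generic model a solution is trivial or full. By Theorem~\ref{th_scalar}, infinitely many transitions would have to accumulate on the right of a point where the branch tends to $\delta$. By Sec.~\ref{sec_reduction} they would give critical pairs, which Lemma~\ref{lem_small} forbids. The analyticity of $I$ follows from (\ref{eq_area}).

In the symmetric model $\Palg$ and $\Pinf$ are permutation invariant, hence trivial or full. The measures $\nu$ of Sec.~\ref{sec_reduction} are differences of invariant laws, or limits of multiples of such differences. They are thus invariant, and the same proof applies.

(ii) By Lemma~\ref{lem_ks}, $\Palg$ is trivial below $\cKS$ and full above it. The branch $P^*$ is monotone, and trivial for $c\le1$. This describes the phases below $\cKS$.

Above $\cKS$, the easy set is the zero set of $a(P_c^*)-a(\Palg_c)$. It contains all large $c$, since no critical pair exists there. On each side of any $c_0>\cKS$ this difference is a convergent series in a fractional power of $|c-c_0|$. Near $c_0$ on that side it is therefore identically zero or nowhere zero.

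The same alternative holds on the right of $\cKS$. If the right limits of the two branches differ, the difference stays positive. If they agree and are non-trivial, Theorem~\ref{th_scalar} applies. If both are trivial, Lemma~\ref{lem_small} shows that the branches coincide nearby. Compactness gives finitely many intervals.

(iii) Let $P_0=\Palg_{c_0-}$, and suppose $m=1$, so that $\lambda<1$. Choose an equivalent norm on $X$ in which $\|L\|<1$. For $(c,\ve)$ near $(c_0,0)$, the map $\Phi_{c,\ve}$ is a contraction of a small ball around $P_0$. Its fixed point there is a law, being the limit of the iterates of $P_0$. This law dominates $P_c^\ve\succeq\Palg_c$, and it tends to $P_0$ as $(c,\ve)\to(c_0,0)$. Hence $\Palg_{c_0+}\preceq P_0$ and there is no jump.

For $P_0=\Pinf_{c_0+}$, the same construction with $\ve=0$ and $c\uparrow c_0$ gives solutions below $\Pinf_c$ that tend to $P_0$. Again $m=1$ excludes a jump. \qed

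\medskip
Up to their endpoints, the phases of a generic model depend only on $I$, and not on the choice of $P^*$ in Proposition~\ref{prop_graph}. Indeed, let $P\preceq P'$ be distinct, with $P'$ full. Then $\cE(P')-\cE(P)\ge(P'-P)(g)>0$, because $g(x)=\int\Lambda(\la x\,My\ra)P'(\dd y)$ has a positive definite Hessian.

\subsection{Application 2: models with many phases}

We prove Theorem~\ref{th_many}. Choose an integer $b\ge2$ with $(b-1)/32>(K+1)\ln b$. The labels have $K+1$ coordinates in $\{1,\dots,b\}$, so $q=b^{K+1}$, and $\pi$ is uniform. Let $M^0=\bigotimes_{i=1}^{K+1}M^{(i)}$, where $M^{(i)}$ is the symmetric model on $b$ labels with eigenvalue $t^i$. We first take $t$ small, and then take a generic $M$ sufficiently close to $M^0$.

\emph{The intervals $[t^{-2i-1},2t^{-2i-1}]$ are easy for $1\le i\le K+1$.} Let $c^0=16q^3t^{-2i}$ and $P^0=\Palg_{c^0}$. For this law,
\[
1-A_{jj}=\frac1{2q^2}\sum_{\s,\t}\big(r_j(\s)-r_j(\t)\big)^2\int x_\s x_\t\,P^0(\dd x).
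\]
Suppose that $\s$ and $\t$ differ in one of the first $i$ coordinates. The centered functions of that coordinate are eigenvectors of $M^0$ with eigenvalue at least $t^i$. They are therefore close to the span of the $r_j$ with $|\theta_j|\ge t^i/2$, and the sum of $(r_j(\s)-r_j(\t))^2$ over these $j$ is at least $1$. Lemma~\ref{lem_ks} gives $\int x_\s x_\t\,\dd P^0\le1/4$, hence $\beta_{\s\t}(P^0)\le1/2$.

For all other pairs, $|M_\s-M_\t|=O(t^{i+1})$. By (\ref{eq_bhat}) and (\ref{eq_contract}), the pair $(\Palg_c,\Pinf_c)$ satisfies on the interval
\[
\|U_R\|\le C_q\,t^{-2i-1}\big(2^{-1/(16q^3t)}+t^{2i+2}\big)<1 .
\]
It is not critical, so $\Palg_c=P_c^*=\Pinf_c\neq\delta$.

\emph{Each window $[t^{-2i}/4,t^{-2i}/2]$ with $2\le i\le K+1$ contains a hybrid-hard interval.} Take $c=t^{-2i}/2$, and consider first $M^0$. Given the tree and the set of revealed vertices, the coordinates are independent copies of the models $M^{(j)}$. The $i$-th one is below its KS threshold. By Lemma~\ref{lem_ks}, $\Palg_c$ is carried by vectors that do not depend on the $i$-th coordinate. It is therefore dominated by perfect information on the other coordinates. Since $\cE(P_\infty)$ is additive over tensor factors, $\cE(P_\infty)-\cE(\Palg_c)$ is at least the value of $\cE(P_\infty)$ for $M^{(i)}$. That value is $(\frac12+o(1))(b-1)t^{2i}$ as $t\to0$.

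Now write $M=(1-\zeta)M^0+\zeta N$, with $N$ symmetric stochastic and $\zeta$ small. By convexity $M_*P\preceq(1-\zeta)M^0_*P+\zeta N_*P$. Consequently
\[
\Phi^M_c(P)\preceq e^{-c\zeta}\Phi_c^{M^0}(P)+(1-e^{-c\zeta})P_\infty .
\]
So $\Palg_c$ for $M$ is dominated by $P_c^{2c\zeta}$ for $M^0$. Taking $\zeta$ small and using monotonicity in $c$, we obtain for $M$, throughout the window,
\[
\cE(P_\infty)-\cE(\Palg_c)\ge(b-1)t^{2i}/4 .
\]
If the window were easy almost everywhere, (\ref{eq_area}) would give $I\ge(b-1)/32>\ln q$ at its right end, which is impossible. The window lies above $\cKS\approx t^{-2}$. By Theorem~\ref{th_finite} it contains a hybrid-hard interval. These $K$ windows alternate with the easy intervals above. \qed

\section{Conclusions}
\label{sec_conclusion}

For generic block models with positive affinities and equal average degrees, the solutions that describe inference behave as the scalar picture of~\cite{RSZ} suggests. They form finitely many analytic arcs, and the phase diagram has finitely many intervals.

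Several cases remain open. In a non-generic model we have not excluded an accumulation of transitions at a splitting point. The third order expansions of~\cite{RSZ} should help there, in particular for four symmetric communities. Our proofs do not cover resonant matrices, hard constraints, hypergraphs, or variations of $M$ at fixed degree. Nor have we followed the unstable solutions globally, which a full Maxwell construction would require.

\appendix

\section{Absolute continuity of the solutions}
\label{app_ac}

We prove Proposition~\ref{prop_ac}. Here $V$ carries the norm $|h|=\max_\s h_\s-\min_\s h_\s$, and linear forms carry the dual norm. The matrix $DF(h)$ is stochastic and equals ${\rm diag}(Me^h)^{-1}M\,{\rm diag}(e^h)$. Therefore
\begin{equation}
|F|\le D_0,\qquad\|DF\|\le1,\qquad\|D^2F\|\le C,\qquad\|DF(h)^{-1}\|\le Ce^{|h|},
\label{eq_F}
\end{equation}
for constants $D_0$ and $C$ depending on $M$.

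\subsection{Removing the finite trees}

Put $P'=(P-p\delta)/(1-p)$. Equation (\ref{eq_cavity}) becomes $P'=\sum_{\ell\ge1}p_\ell(M_*P')^{\star\ell}$, where $(p_\ell)$ is the Poisson law of parameter $c(1-p)$ conditioned to be positive. Let $P'_\s$ and $\mu_\s$ be the measures $P'$ and $M_*P'$ weighted by $x_\s$, viewed as probability measures on $V$. With $*$ the ordinary convolution,
\begin{equation}
P'_\s=\sum_{\ell\ge1}p_\ell\,\mu_\s^{*\ell},\qquad\mu_\s=\sum_\t M_{\s\t}\,F_*P'_\t .
\label{eq_tree}
\end{equation}
Iterating these relations generates a labelled Galton-Watson tree without leaves. A vertex $v$ has $\ell_v$ children. Its field $h_v$ is the sum of the messages they send, and it sends $F(h_v)$ to its parent.

By Lemma~\ref{lem_support}(b) and compactness there is $\kappa_0>0$ with the following two properties. First, if $x,x'\in\Delta$ are independent samples of $P'_\s$, then for every linear map $B$ of $\wedge^2\R^q$,
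\begin{equation}
\E|B(x\wedge x')|\ge\kappa_0\|B\| .
\label{eq_nd1}
\end{equation}
Second, if $y$ has law $\sum_\ell p_\ell\,\mu_\s^{*(\ell-1)}$, whose support is $S$, then for all $|h|\le D_0$, all $w\in V$ and all linear forms $s$,
\begin{equation}
\E|s\cdot DF(h+y)w|\ge\kappa_0|s||w| .
\label{eq_nd2}
\end{equation}
Both bounds persist, with $\kappa_0/2$, for all solutions weakly close to $(c,P)$. The positive constants $\kappa$ and $C$ below may change from line to line. They depend on the solution only through $\kappa_0$ and $(p_\ell)$, so they are uniform in such a neighborhood.

\subsection{Fluctuations at every scale}

\begin{lemma}
\label{lem_scale}
For all small $\rho>0$ and all $\s$, the measure $\mu_\s$ is the law of $u+\epsilon w$, where $\epsilon$ is a uniform sign independent of the random pair $(u,w)$. Here $|u|\le D_0$, $|w|\le\rho$, and $\E|s\cdot w|\ge\kappa\rho|s|$ for every linear form $s$.
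\end{lemma}

\begin{proof}
Follow the ray of first children. Let $\ell_j$ be the number of children of its $j$-th vertex. Let $Y_j$ be the diagonal matrix of the exponential of the sum of the $\ell_j-1$ messages that come from outside the ray. The outgoing message is $\ln(A_jx_j)$, where $A_0=M$ and $A_{j+1}=A_jY_jM$. Given the exploration up to the label $\s_j$, the vector $x_j\in\Delta$ has law $P'_{\s_j}$.

Let $d_j$ be the diameter of $\ln(A_j\Delta)$ in $V$. It is the largest logarithm of a cross-ratio of entries of $A_j$, so it is invariant under transposition. Birkhoff's theorem~\cite{Birkhoff} states that a positive matrix of diameter $D$ contracts our distance by the factor $\tanh(D/4)$. Applied to the transposes, it gives $d_{j+1}\le e^{-\kappa}d_j$.

The product $A_j$ begins and ends with $M$, so all its entries are comparable to $\|A_j\|$. With Euclidean norms on the right-hand sides, it follows that for $x,x'\in\Delta$,
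\begin{equation}
|\ln A_jx-\ln A_jx'|\asymp\frac{|A_jx\wedge A_jx'|}{\|A_j\|^2},\qquad d_j\asymp\frac{\|\wedge^2A_j\|}{\|A_j\|^2}.
\label{eq_wedge}
\end{equation}
The condition number of $Y_jM$ is at most $e^{C\ell_j}$. Hence $d_{j+1}\ge e^{-C\ell_j}d_j$.

Let $\rho<d_0$, and let $N$ be the first $j$ with $d_j\le\rho$. This is a bounded stopping time. The variable $\ell_j$ is independent of $d_j$, and the positive values of $\ln(d_j/\rho)$ are spaced by at least $\kappa$. Therefore
\[
\mathbb P(d_N<\rho e^{-z})\le\sum_{i\ge0}\mathbb P(C\ell>z+i\kappa)\le\tfrac12
\]
for a large constant $z$. So $\E\,d_N\ge\kappa\rho$.

Resample $x_N$ independently. This gives two messages $g,g'$ with the same law and $|g-g'|\le\rho$. By (\ref{eq_nd1}) and (\ref{eq_wedge}), $\E|g-g'|\ge\kappa\rho$.

Finally perform one more step of (\ref{eq_tree}). Draw $\t$ with probability $M_{\s\t}$. Take $(g,g')$ as above for $\mu_\t$, and independently $y$ as in (\ref{eq_nd2}) for $\t$. Both $F(g+y)$ and $F(g'+y)$ have law $\mu_\s$. Let $u$ be their midpoint and $w$ half their difference. Then $2w=DF(g+y)(g'-g)+O(\rho^2)$, and (\ref{eq_nd2}) gives the lower bound.
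\end{proof}

Take $q-1$ independent copies $w_i$ of $w$. Given the preceding ones, each lies at distance at least $\kappa\rho$ from their span with probability at least $\kappa$. So, with probability bounded below,
\begin{equation}
\max_i|s\cdot w_i|\ge\kappa\rho|s|\qquad\text{for all $s$ simultaneously}.
\label{eq_span}
\end{equation}

\subsection{Decay of the Fourier transform}

\begin{lemma}
\label{lem_fourier}
We have $|\widehat\mu_\s(t)|\le C|t|^{-\kappa}$ for every linear form $t\neq0$.
\end{lemma}

\begin{proof}
Unfold the tree down to generation $n$, where $n$ is large and will be chosen below. Let $Z_n$ be the size of this generation, and fix $\gamma\in(0,1)$ with $\E[1/\ell]\le e^{-3\gamma}$. Convexity gives $\E[1/Z_{n+1}\mid Z_n]\le e^{-3\gamma}/Z_n$. Thus $Z_n\ge e^{2\gamma n}$, except with probability $e^{-\gamma n}$.

The expected number of vertices of generation $n$ whose ancestors $v'$ satisfy $\sum\ell_{v'}>C_1n$ is at most $e^{-C_1n}(\E[\ell e^\ell])^n$. This is below $e^{-n}$ for a large constant $C_1$. Assume that there is no such vertex. Let $J_v$ be the derivative of the outgoing message with respect to the field $h_v$ of a vertex of generation $n$. By (\ref{eq_F}),
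\begin{equation}
\|J_v\|\le1,\qquad\|J_v^{-1}\|\le e^{C_2n}\quad\text{whenever }|h_v|\le n .
\label{eq_J}
\end{equation}

Put $k=\lceil4C_2/\gamma\rceil$ and $\rho_j=e^{j\gamma n/4}/|t|$ for $0\le j\le k$. Consider a vertex of generation $n$ with exactly $m=(q-1)(k+1)$ children. Divide its incoming messages into $k+1$ groups of size $q-1$. Generate the $j$-th group by Lemma~\ref{lem_scale} at scale $\rho_j$. Call the vertex \emph{good} if every group satisfies (\ref{eq_span}).

Given the tree and the labels down to generation $n$, its vertices are good independently, with probability bounded below. By Chebyshev's inequality, outside an event of total probability $Ce^{-\gamma n}$, there are at least $\lceil e^{\gamma n}\rceil$ good vertices. Select exactly that many, and condition on everything except the signs $\epsilon$ of their incoming messages.

These signs perturb the fields of generation $n$ by a total amount at most $\zeta=m\lceil e^{\gamma n}\rceil\rho_k$. Since $F$ is $1$-Lipschitz, the same bound holds in every earlier generation. Expand around the point where the signs are replaced by zero. By (\ref{eq_F}) each generation contributes an error $O(\zeta^2)$. The outgoing message is therefore
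\[
\text{constant}+\sum_v\sum_{i=1}^m\epsilon_{v,i}\,J_vw_{v,i}+O(n\zeta^2).
\]
Choose $n=\lfloor\ve\ln|t|\rfloor$, with $\ve>0$ so small that $|t|n\zeta^2\le e^{-n}$ for large $|t|$. The scales $\rho_j$ are then small, as Lemma~\ref{lem_scale} requires. The conditional Fourier transform has modulus at most
\[
\prod_{v,i}|\cos(t\cdot J_vw_{v,i})|+Ce^{-n}.
\]

For a selected $v$ we have $|h_v|\le mD_0\le n$. By (\ref{eq_J}), the form $s_v=tJ_v$ satisfies $e^{-C_2n}|t|\le|s_v|\le|t|$. So one of the scales has $e^{-\gamma n/4}\le\rho_j|s_v|\le1$. By (\ref{eq_span}), some $i$ has $\kappa e^{-\gamma n/4}\le|s_v\cdot w_{v,i}|\le1$. Each selected vertex thus contributes a factor at most $\exp(-\kappa e^{-\gamma n/2})$, and the product is at most $\exp(-\kappa e^{\gamma n/2})$. Altogether $|\widehat\mu_\s(t)|\le Ce^{-\gamma n}$.
\end{proof}

\subsection{From Fourier decay to total variation}

For a family of probability measures on $V$, define its \emph{defect} as the infimum, over compact subsets of $L^1(V)$, of the largest total variation distance from a member of the family to that subset. A family of defect zero consists of densities and is relatively compact.

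Let $\cF$ be the family of all $P'_\s$, and $\cF_\ell$ the family of all $\mu_\s^{*\ell}$, over the labels and over the solutions in our neighborhood. The map $F_*$ is a contraction that preserves $L^1$. By (\ref{eq_tree}), the defect of $\cF_1$ is at most that of $\cF$. Convolving a compact subset of $L^1$ with all probability measures on a fixed ball gives a relatively compact set. So the same bound holds for each $\cF_\ell$.

By Lemma~\ref{lem_fourier}, for some $\ell_0$ the Fourier transforms of the members of $\cF_{\ell_0}$ have a common integrable bound. Their densities are then bounded and equicontinuous, with a common compact support. Hence $\cF_{\ell_0}$ has defect zero. The tails of $(p_\ell)$ being uniformly small, (\ref{eq_tree}) gives
\[
{\rm defect}(\cF)\le(1-\inf p_{\ell_0})\,{\rm defect}(\cF).
\]
Thus $\cF$ has defect zero. This proves absolute continuity. Since $p$ is continuous in $c$, relative compactness turns weak convergence into convergence in total variation. \qed

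\section{Link with inference on the graph}
\label{app_graph}

We prove Proposition~\ref{prop_graph}. Let the edges between $i$ and $j$ arrive, in time $c$, as a Poisson process of rate $\psi(\s_i,\s_j)/n$. This multigraph can be coupled with the SBM so that they differ on $O(1)$ pairs on average. The mutual informations then differ by $O(\ln n)$.

\subsection{Pinning}

Order the vertices at random. Reveal the labels of the first $u$ of them, where $u$ is uniform in $[\ve_nn,2\ve_nn]$ and $\ve_n\to0$ slowly. Let $\cF_c$ denote these labels together with the graph at time $c$. Let $x_i^c=\E[z_{\s_i}\mid\cF_c]$, and let $P_c^n$ be the empirical distribution of the $x_i^c$.

We use the pinning lemma of~\cite{Montanari,CKPZ}: for fixed $j$, the posterior of $j$ randomly chosen labels is a product measure up to $o(1)$ in mean total variation. To recall the proof, let $H_u$ be the entropy of the next label given the graph and the first $u$ labels. It is non-increasing in $u$. The mean relative entropy between the joint posterior of the next $j$ labels and the product of its marginals is at most $j(H_u-H_{u+j})$. The average of this over $u$ is $O(1/(\ve_nn))$.

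Extract a subsequence along which $(P^n_c)_{c\in\mathbb Q_+}$ converges in distribution to a random family $(P_c^*)$. The law of large numbers for the labels shows that each $P_c^*$ has barycenter $1$. We check that the required properties hold almost surely for rational $c$. It then suffices to choose one realization and extend it by right limits.

\subsection{The cavity equation and the order}

Delete the edges at vertex $n$, which is unrevealed with probability $1-o(1)$. The pinning lemma also applies to the remaining data. Consider the list $j_1,\dots,j_\ell$ of neighbors of $n$, and compare it with a list of uniform vertices whose length is Poisson of mean $c$. Given the labels, its relative density is $\prod_i\psi(\s_n,\s_{j_i})$, up to $o(1)$ in $L^1$.

Apply the pinning lemma to these vertices and to one further random vertex. Two things follow. Restoring the edges changes the marginal of the further vertex by $o(1)$. Given the remaining data, the law of $x_n^c$ is weakly close to $\Phi_c(P_c^n)$. For bounded continuous $g$ and $\Psi$, exchangeability therefore gives
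\[
\E[P_c^n(g)\Psi(P_c^n)]=\E[g(x_n^c)\Psi(P_c^n)]=\E[\Phi_c(P^n_c)(g)\Psi(P_c^n)]+o(1).
\]
As $\Psi$ is arbitrary, $P_c^*=\Phi_c(P_c^*)$ almost surely. In particular $P_c^*\preceq\Pinf_c$.

Let $g$ be smooth and convex, and let $y_i\in\Delta$ be $\cF_c$-measurable. Then
\[
P_c^n(g)\ge\frac1n\sum_ig(y_i)+\E[W\mid\cF_c],\qquad W=\frac1n\sum_iDg(y_i)[z_{\s_i}-y_i].
\]
For $y_i=x_i^{c'}$ with $c'<c$, the pinning lemma at time $c'$ gives $\E W^2\to0$. Hence $P_{c'}^*\preceq P_c^*$.

Next let $y_i$ be the output of $k$ rounds of BP that use the first $\ve n$ labels. For fixed $k$ and $\ve$, the neighborhoods of two random vertices converge to independent broadcast trees. So the empirical law of the $y_i$ tends to $\Phi^k_{c,\ve}(\delta)$, and $W\to0$ in $L^2$. By a diagonal argument we can choose $\ve_n\to0$ and $k_n\to\infty$ such that, for every rational $c$, the empirical law tends to $\Palg_c$ and $W\to0$. This fixes the choice of $\ve_n$, and it gives $\Palg_c\preceq P_c^*$.

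\subsection{The mutual information}

Put $\widehat\psi_{ij}(t)=\E[\psi(\s_i,\s_j)\mid\cF_t]$, and let $\cE_n(t)$ be the average of $\Lambda(\widehat\psi_{ij}(t))$ over the pairs. Let $Z_c$ be the prior average of
\[
\prod_{\text{edges }ij}\psi(\s_i,\s_j)\ \exp\Big(-\frac cn\sum_{i<j}\psi(\s_i,\s_j)\Big),
\]
conditioned on the revealed labels. In the filtration $(\cF_t)$ the edge $ij$ arrives at rate $\widehat\psi_{ij}/n$ and multiplies $Z$ by $\widehat\psi_{ij}$. Between arrivals, $\ln Z$ decreases at rate $\sum_{i<j}\widehat\psi_{ij}/n$. The compensated jumps form a martingale of variance $O(n)$, and the average of the $\widehat\psi_{ij}$ tends to $1$. Thus
\[
\frac1n\ln Z_c=\frac12\int_0^c(\cE_n(t)-1)\dd t+o(1)\qquad\text{in }L^1 .
\]
The same formula with all labels revealed has $\cE(P_\infty)$ in place of $\cE_n$. Subtract the expectations, and recall that the pinned labels carry $o(n)$ information. This gives
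\[
I_n(c)=\frac12\int_0^c\big[\cE(P_\infty)-\E\,\cE_n(t)\big]\dd t+o(1).
\]
The integrand is bounded, so subsequential limits $I$ exist.

The revealed labels change $\ln Z_c$ by $o(n)$ in $L^1$, since each contributes at most a constant times one plus its degree. Without them, an edge changes $\ln Z_c$ by $O(1)$. Realize the graph by thinning a Poisson multigraph independent of the labels. The Efron-Stein inequality then gives a variance $O(n)$. Hence $\int_0^c\cE_n(t)\dd t$ concentrates around its mean.

For each rational $t$, the pinning lemma gives $\cE_n(t)-\cE(P_t^n)\to0$ in $L^1$. Each $\widehat\psi_{ij}$ is a martingale, with values in a compact interval on which $\Lambda$ is Lipschitz and strongly convex. For $t<t'$ it follows that
\[
\E|\cE_n(t')-\cE_n(t)|\le C\big(\E\,\cE_n(t')-\E\,\cE_n(t)\big)^{1/2}.
\]
Riemann sums of mesh $\zeta$ therefore approximate $\int_0^c\cE_n$ within $O(\sqrt\zeta)$ in $L^1$, uniformly in $n$. Let $n\to\infty$ along a subsequence of the one defining $I$, and then let $\zeta\to0$, using that $\cE(P_t^*)$ is monotone. We obtain (\ref{eq_area}) almost surely. \qed

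\end{document}
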